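# An auxiliary space multigrid preconditioner for the weak Galerkin method on meshes with slivers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delaunay refinement bounds the ratio of circumradius to shortest edge of every tetrahedron, but it leaves slivers, whose dihedral angles can be arbitrarily close to $0$ and $\pi$. We construct an auxiliary space multigrid preconditioner for the weak Galerkin method whose condition number is bounded independently of the mesh size and of the number, position and flatness of the slivers. The mesh must have bounded radius–edge ratio and must be either Delaunay, possibly graded, or quasi-uniform. The bound depends on these mesh constants, the Lipschitz polyhedral domain, the polynomial degree and the ellipticity ratio. The discretization is not modified, and one application of the preconditioner has linear cost. The result also holds for the reduced system on the faces, and in particular for the Crouzeix–Raviart element. An example shows that the usual point smoother and the usual conforming auxiliary problem both fail on these meshes.

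## 1. Introduction

Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz polyhedron. We study the diffusion problem
$$-\nabla\cdot(\mathbb A\nabla u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega, \tag{1.1}$$
where $\mathbb A(x)$ is symmetric with eigenvalues in $[\alpha,\beta]$, $\alpha>0$. Our aim is an optimal preconditioner for the weak Galerkin discretization [16] of (1.1) on meshes that are not shape regular.

Chen, Wang, Wang and Ye [4] proved that a point smoother and a conforming piecewise linear correction precondition this discretization uniformly on shape-regular, quasi-uniform meshes. Related results, also under shape regularity, are given in [6, 11]. In two dimensions, Delaunay refinement produces shape-regular meshes. In three dimensions it controls only the ratio of the circumradius $R_K$ of an element to its shortest edge $\ell_K$ [15]. Four points near a circle pass this test and span almost no volume. Such a *sliver* violates both the minimum and the maximum angle condition.

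Let $h_K$ denote the diameter of $K$. We consider conforming tetrahedral meshes $\mathcal T_h$ that satisfy, for a constant $\varrho$:

**(M1)** $R_K\le\varrho\,\ell_K$ for all $K\in\mathcal T_h$.

**(M2)** Either $\mathcal T_h$ is Delaunay (no vertex lies in the open circumball of an element), or it is quasi-uniform ($\max h_K\le\varrho\min h_K$).

Slivers may make up a fixed fraction of the elements, and they may touch one another throughout the domain. We prove the following.

- Under (M1) and (M2), the Raviart–Thomas and Brezzi–Douglas–Marini weak Galerkin systems of any degree $j$ have a multigrid preconditioner that is applied in linear time. Its condition number is bounded in terms of $\Omega$, $\varrho$, $j$ and $\beta/\alpha$ only (Theorem 4.4).
- The same holds for the reduced system (Theorem 5.1).
- The additive preconditioner of [4] with Jacobi smoothing is not uniform on these meshes. Even with our block smoother, its condition number can be of order $h^{-2}$ or larger (Proposition 6.1).

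We know of no earlier uniform preconditioner for an unmodified finite element discretization on this class of meshes. The closest work is as follows. Miller, Talmor, Teng and Walkington [12] showed that the radius–edge condition suffices for the Voronoi control volume method, whose matrix is a graph Laplacian by construction. Boman, Hendrickson and Vavasis [2] approximate finite element matrices by graph Laplacians. Their bound depends on the worst aspect ratio, which they list as an open issue. Avron, Chen, Shklarski and Toledo [1] pass the bad elements to a direct factorization, which is effective when there are few of them. The bounds of [9] for diagonal scaling depend on the element shapes. Other approaches change the mesh [5] or the discretization, the latter for isolated degenerate cells in [7] and for slivers in [14].

Our method follows the auxiliary space framework of Xu [17]. The smoother treats each cluster of slivers as one block. The auxiliary space has one unknown per vertex, as in [4], but carries a graph Laplacian in place of the conforming stiffness matrix.

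The difficulty is the stability of the averaging operator into this space. A sliver has four face values, and its energy gives uniform control of only one of their three independent differences. The other two have to be recovered by going around edges, where one may meet further slivers. We show that this recursion is dominated by a random walk that dies out geometrically. The reason is an inequality for polygons inscribed in a circle.

Section 2 describes the scheme and the meshes. Section 3 constructs the averaging operator. Sections 4 and 5 treat the original and the reduced system, and Section 6 contains the example. All statements refer to exact arithmetic, and the constants are not explicit.

## 2. The weak Galerkin scheme and the meshes

We scale (1.1) so that $\alpha=1$. Let $N$ be the number of elements, $c_K$ the circumcenter of $K$, and
$$\tau_K=|K|/h_K^3$$
its *thickness*. For a vertex $x$, let $h_x$ be the largest diameter of an element containing $x$. We write $a\lesssim b$ for $a\le Cb$, and $a\approx b$ for $a\lesssim b\lesssim a$. Unless other parameters are named, $C$ depends only on $\Omega$ and $\varrho$.

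The space $V_h$ consists of pairs $v=\{v_0,v_b\}$ with $v_0|_K\in P_j(K)$ on each element, $v_b|_F\in P_l(F)$ on each face, and $v_b=0$ on $\partial\Omega$. We allow the two choices of [4]:
$$l=j,\quad G(K)=[P_j]^3+\mathbf xP_j,\qquad\text{or}\qquad l=j+1,\quad G(K)=[P_{j+1}]^3 .$$
The weak gradient $\nabla_wv|_K\in G(K)$ is determined by
$$(\nabla_wv,\mathbf q)_K=-(v_0,\nabla\cdot\mathbf q)_K+\langle v_b,\mathbf q\cdot\mathbf n\rangle_{\partial K}\qquad\text{for all }\mathbf q\in G(K). \tag{2.1}$$
The discrete solution $u_h\in V_h$ satisfies
$$a_h(u_h,v):=(\mathbb A\nabla_wu_h,\nabla_wv)=(f,v_0)\qquad\text{for all }v\in V_h. \tag{2.2}$$
We identify functions with their coefficient vectors. Let $A$ be the matrix of $a_h$ and $\|v\|_A^2=a_h(v,v)$. Denote by $v_F$ the mean of $v_b$ on $F$, and put
$$\|v\|_{*,K}^2=h_K^{-2}\|v_0\|_K^2+h_K^{-1}\|v_b\|_{\partial K}^2 .$$

The first assertion of the next lemma is from [4, 16]. The second follows from it by the Piola transformation and equivalence of norms on the reference element.

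**Lemma 2.1.** *The weak gradient vanishes on $K$ if and only if $v_0$ and $v_b$ equal the same constant there. If $\tau_K\ge\tau>0$, then*
$$\min_{c\in\mathbb R}\|v-c\|_{*,K}\approx\|\nabla_wv\|_K ,$$
*with constants depending on $\tau$ and $j$.*

We use the following properties of a Lipschitz polyhedron. Two points of $\Omega$, or of $\overline\Omega$, are joined within that set by a path of length $\lesssim$ their distance. The exterior dihedral angles are bounded below. There are finitely many tangent cones, and each has connected interior. In particular, the elements containing a given vertex are connected through faces.

For Delaunay meshes, estimates like those of the next lemma are known [5, 12]. We give a proof that uses only (M1).

**Lemma 2.2.** *Assume (M1).*

(a) *Every angle of every face has sine at least $1/(2\varrho)$. Moreover $h_K\approx h_x$ if $x$ is a vertex of $K$.*

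(b) *There is $c_0\gtrsim1$ such that the ball $B(x,c_0h_x)$ meets only simplices of the mesh that contain the vertex $x$. Hence a ball of radius $nh$, $n\ge1$, contains $\lesssim n^3$ vertices with $h_x\gtrsim h$, and each vertex belongs to $\lesssim1$ elements.*

(c) *There is a function $\mu$ on $\overline\Omega$, with Lipschitz constant $\lesssim 1$, such that $\mu\approx h_K$ on each $K$. In particular, $h_K\lesssim h_{K'}+\operatorname{dist}(K,K')$.*

*Proof.* (a) The circumradius of a face of $K$ is at most $R_K$, so the law of sines gives the first claim.

Let $K$ have vertices $x,y_1,y_2,y_3$. For a vector $\omega=\sum a_i(y_i-x)$ with $a_i\ge0$, define
$$\psi(\omega)=2(c_K-x)\cdot\omega=\sum a_i|y_i-x|^2 . \tag{2.3}$$
The last expression shows that $\psi$ is continuous on the tangent cone of $\Omega$ at $x$. For unit vectors pointing into $K$ we have $\ell_K\le\psi\le2R_K$ and $|\nabla\psi|=2R_K\le2\varrho\psi$. Thus $\log\psi$ is $2\varrho$-Lipschitz along paths of unit vectors in the cone. Any two such vectors are joined by a path of length $\lesssim 1$. This proves (a).

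(b) If $y$ lies on the face of $K$ opposite to $x$, then (2.3) with $\omega=y-x$ gives $|y-x|\ge\ell_K^2/(2R_K)\gtrsim h_x$. A path in $\overline\Omega$ from $x$ to a simplex not containing $x$ meets such an opposite face. This gives $c_0$. The consequences follow by comparing volumes of disjoint balls.

(c) In terms of the vertices $y_a$ and barycentric coordinates $\lambda_a$ of $K$, let
$$g(p)=R_K^2-|p-c_K|^2=\sum_{a<b}\lambda_a\lambda_b|y_a-y_b|^2 .$$
This function is continuous on $\overline\Omega$. On $K$ it satisfies $|\nabla g|\le2R_K$ and $g\gtrsim h_K\min_a|p-y_a|$. Set
$$\mu(p)^2=g(p)+\sum_xh_x\,(c_0h_x-|p-x|)_+ .$$
By (b), only the vertices of $K$ contribute to the sum on $K$. Hence $\mu^2\approx h_K^2$ and $|\nabla\mu^2|\lesssim h_K$ there. $\square$

## 3. Slivers and a stable averaging operator

Let $\mathcal V_h$ be the space of real functions on the vertices that vanish on $\partial\Omega$. Define the graph Laplacian $\mathcal A$ by
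$$\|w\|_{\mathcal A}^2=w^t\mathcal Aw=\sum_{\text{edges }e=xy}|e|\,\big(w(x)-w(y)\big)^2 . \tag{3.1}$$
This section proves the following estimate.

**Theorem 3.1.** *Assume (M1) and (M2), and let $\tau>0$. There is a linear operator $P:V_h\to\mathcal V_h$ such that*
$$\|Pv\|_{\mathcal A}^2+\sum_{K:\ \tau_K>\tau}\ \sum_{x\text{ vertex of }K}\|v-Pv(x)\|_{*,K}^2\le C\|\nabla_wv\|^2 , \tag{3.2}$$
*where $C$ depends only on $\Omega$, $\varrho$, $j$ and $\tau$.*

We assume (M1) throughout the section. The proof uses a small parameter $\delta$. Until it is fixed in Section 3.3, the hidden constants do not depend on $\delta$.

### 3.1. The shape of a cluster

**Lemma 3.2.** *There are $\tau_*>0$ and $n_*$, depending only on $\Omega$ and $\varrho$, with the following property. A face-connected set of elements of thickness at most $t\le\tau_*$ has at most $n_*$ elements. If $h$ is the diameter of one of them, all vertices of the set lie within distance $\lesssim th$ of the circumcircle of any one of its faces.*

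*Proof.* Let $\tau_K\le t$. Let a face of $K$ have circumcenter $o$, circumradius $r\approx h_K$ and unit normal $\nu$. Write $c_K=o+a\nu$, and write the fourth vertex as $y+z\nu$ with $y$ in the plane of the face. Then $|z|\lesssim th_K$ and
$$|y-o|^2-r^2=2az-z^2=O(th_K^2).$$
So this vertex is within $O(th_K)$ of the circle. The faces are well shaped, and therefore their four circumcircles are within Hausdorff distance $O(th_K)$ of one another.

In a face-connected set of $m$ such elements, all circumcircles of faces are consequently within $C_mth$ of the first one. If $t$ is small in terms of $m$, all these elements have diameter $\approx h$ and lie in a ball of radius $\lesssim h$, with constants independent of $m$. Lemma 2.2(b) bounds their number by some $n_*$ independent of $m$.

Choose $\tau_*$ small enough for $m=n_*+1$. A face-connected set with more than $n_*$ elements would contain one with exactly $n_*+1$ elements, which is impossible. $\square$

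We next introduce a gap in the thicknesses. Let $\delta\le\min(\tau_*,1/2)$. For each face-connected component of $\{K:\tau_K\le\delta\}$, choose $k\in\{1,\dots,n_*+1\}$ such that none of its elements has thickness in $(\delta^{k+1},\delta^k]$. Call its elements of thickness at most $\delta^{k+1}$ *thin*. All elements that are not thin are *thick*, and they satisfy $\tau_K>\delta^{n_*+1}$.

A *plate* $Z$ is the union of a maximal face-connected set of thin elements. It has a parameter $t=\delta^{k+1}$ such that
$$\tau_K\le t\ \text{ for }K\subset Z,\qquad \tau_K>t/\delta\ \text{ for every other $K$ sharing a face with }Z. \tag{3.3}$$

Fix for $Z$ a circle as in Lemma 3.2, of radius $\approx h$. Regard its plane as horizontal, with upward unit normal $\nu$, and denote projection onto it by a prime. The vertices of $Z$ are separated by distances $\gtrsim h$. For small $\delta$ their projections are therefore the corners of a convex polygon, and any three span an area $\approx h^2$. All faces in $Z$ have slope $O(t)$. The faces on $\partial Z$ are called *outer*. An outer face is *upper* or *lower* according to the sign of $\mathbf n\cdot\nu$, where $\mathbf n$ points out of $Z$.

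**Lemma 3.3.** *Let $\delta$ be sufficiently small.*

(a) *The set $Z'$ is the convex polygon just described. The upper faces project onto a triangulation of $Z'$, and so do the lower faces.*

*Call an edge of an outer face a* side *of $Z$ if it projects onto a side of $Z'$, and a* chord *of $Z$ otherwise.*

(b) *No chord belongs to both triangulations, and no edge is a chord of two plates.*

*Proof.* (a) Suppose the projections of two upper faces $F_1,F_2$ have a common interior point. For triangles with corners in strictly convex position, this property depends only on the cyclic order of the corners. Our corners are separated and close to a circle, so by compactness $F_1'\cap F_2'$ contains a disc of radius $\gtrsim h$. The vertical line through its center meets $F_1$ and $F_2$ at distinct points $p_1,p_2$ with $|p_1-p_2|\lesssim th$. Let $p_2$ be the higher one.

Suppose first that there is an element $K$ above $F_1$. By (3.3), its barycentric coordinates have gradients $\lesssim\delta/(th)$. At $p_1$ three of them are $\gtrsim1$, and the fourth vanishes and increases upward. So $p_2$ is interior to $K$, which is impossible.

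Suppose next that $F_1\subset\partial\Omega$. Points just below $p_1$ and just below $p_2$ are joined in $\Omega$ by a path of length $\lesssim th$. This path must cross $F_1$, which is again impossible.

Thus the projected upper faces do not overlap. They cover $Z'$, because a generic vertical line that meets $Z$ leaves it through an upper face. The interiors of the projected elements form a connected dense subset of $Z'$ that contains no corner. Hence the projected upper faces are connected through edges. By adding them one at a time, we see that they triangulate the convex hull of their corners. The lower faces are treated in the same way.

(b) By (a), $Z$ is the region between two continuous piecewise linear graphs over $Z'$. Let $e$ be a chord, say an upper one. The interior of $Z$ is connected, so it meets the vertical plane through $e$. Hence the lower graph passes strictly below some interior point of $e$. In particular, $e$ is not a lower chord, and the elements of $Z$ containing $e$ fill a dihedral angle $\pi+O(t)$.

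Suppose that $e$ is a chord of a second plate. By symmetry we may assume that its parameter is at most $t$. Then the two plates leave only an angle $O(t)$ around $e$. Next to $Z$ there is either the exterior of $\Omega$, with angle $\gtrsim1$, or a thick element $K$. The dihedral angles of $K$ have sine $\gtrsim\tau_K>t/\delta$. For small $\delta$ both cases are contradictory. $\square$

### 3.2. A random walk on the chords

**Lemma 3.4.** *Let a diagonal $c$ divide a convex polygon $D$, inscribed in a circle, into $D_1$ and $D_2$. Let $S_i$ be the sum of the squared lengths of the sides of $D$ that belong to $D_i$. Then*
$$|D_2|S_1+|D_1|S_2\le|D|\,|c|^2 .$$

*Proof.* Let the radius be $1$. Let the sides in $D_1$ subtend arcs $2t_1,\dots,2t_m$, and put $T=\sum t_i\in(0,\pi)$. Then
$$|c|=2\sin T,\qquad S_1=4\sum\sin^2t_i,\qquad |D_1|=\sum\sin t_i\cos t_i-\sin T\cos T .$$
With $\phi(t)=\sin t\cos(T-t)$, these formulas give
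$$S_1-|c|^2+4|D_1|\cot T=\frac4{\sin T}\Big(\sum\phi(t_i)-\phi(T)\Big).$$
For $s,t\ge0$ with $s+t\le T$,
$$\phi(s)+\phi(t)-\phi(s+t)=-2\sin s\,\sin t\,\sin(T-s-t)\le0 .$$
Therefore $S_1-|c|^2\le-4|D_1|\cot T$. For $D_2$ the angle $T$ is replaced by $\pi-T$, so $S_2-|c|^2\le4|D_2|\cot T$. Multiply these inequalities by $|D_2|$ and $|D_1|$, respectively, and add. $\square$

Let $c$ be a chord and $e$ a side of a plate $Z$. The projection $c'$ cuts $Z'$ into two parts. Let $\theta(c,e)$ be the area of the part that does not contain $e'$, divided by $|Z'|$. For all other edges $e$, set $\theta(c,e)=0$. Define
$$p(c,e)=\theta(c,e)\,|e|^2/|c|^2 .$$
The nonzero values of $p$ are $\approx1$. Moving the vertices of $Z$ onto its circle changes them by $O(\delta)$. Lemma 3.4 thus yields
$$\sum_ep(c,e)\le1+C\delta . \tag{3.4}$$

A *path of length $n$* is a sequence of chords $e_0,\dots,e_n$ with $p(e_i,e_{i+1})>0$. We need to know that the mesh size does not drift along a path. In the Delaunay case this rests on the next lemma.

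**Lemma 3.5.** *There is $\eta>0$, depending only on $\Omega$ and $\varrho$, with the following property. If an open ball of radius $R$ contains no vertex, and the four vertices of an element $K$ lie within $\eta h_K$ of its boundary, then $R\le h_K/\eta$.*

*Proof.* Otherwise there is a sequence of counterexamples with $\eta\to0$. Let $\nu$ be the unit vector from one vertex of $K$ toward the center of the ball. Expanding the squared distances to the center gives
$$|\nu\cdot(y-\tilde y)|\lesssim\eta h_K,\qquad \nu\cdot(z-y)\lesssim\eta h_K$$
for all vertices $y,\tilde y$ of $K$ and all mesh neighbors $z$ of $y$. By convexity, the second bound holds for every point $z$ of every element containing $y$. By Lemma 2.2(b), $\nu\cdot\omega\lesssim\eta$ for every unit vector $\omega$ in the tangent cone of $\Omega$ at $y$.

Pass to a subsequence along which the four tangent cones are fixed, $\nu\to\nu_0$, and the directions of the edges of $K$ converge. Each cone lies in $\{\nu_0\cdot\omega\le0\}$. Each also contains the limit of a face angle of $K$, which is a sector of positive opening in $\nu_0^\perp$. Hence every vertex of $K$ lies on a facet of $\Omega$ perpendicular to $\nu_0$.

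There are finitely many planes containing such facets, and $\nu_0\cdot(y-\tilde y)\to0$. So the four vertices eventually lie in one plane, which contradicts $|K|>0$. $\square$

**Lemma 3.6.** *Assume (M2). For every $n$ there is $\delta_n>0$ such that, if $\delta\le\delta_n$, all paths of length $n$ satisfy $|e_i|\approx|e_0|$ for $0\le i\le n$. The constants in this equivalence do not depend on $n$.*

*Proof.* Only the Delaunay case needs proof. Let $Z_i$ be the plate of which $e_i$ is a chord, and let $h=|e_0|$. We write $C_n$ for constants that may depend on $n$. By Lemma 2.2, the sizes of these plates lie between $h/C_n$ and $C_nh$.

Choose $K_i\subset Z_i$ and put $\pi_i(y)=|y-c_{K_i}|^2-R_{K_i}^2$. Then $\pi_0\ge0$ at every vertex of the mesh. By Lemma 3.2, $|\pi_i|\le C_n\delta h^2$ at the vertices of $Z_i$. We claim that
$$\pi_0\le C_n\delta h^2\quad\text{at the vertices of }Z_0,\dots,Z_n. \tag{3.5}$$

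This holds for $Z_0$. If it holds for $Z_{i-1}$, it holds at the endpoints of $e_i$. Let $y$ be another vertex of $Z_i$, and choose a vertex $z$ of $Z_i$ on the opposite side of $e_i$. There is a point $ay+(1-a)z$, with $a\gtrsim1$ and $1-a\gtrsim 1$, within $C_n\delta h$ of $e_i$. The function $\pi_0-\pi_i$ is affine, with gradient at most $C_nh$. Therefore
$$a\pi_0(y)+(1-a)\pi_0(z)\le C_n\delta h^2 .$$
Both terms are nonnegative, and (3.5) follows by induction.

For small $\delta$, (3.5) places the vertices of $K_i$ within $\min(\eta h_{K_i},R_{K_0})$ of the circumsphere of $K_0$. Hence $h_{K_i}\le4R_{K_0}$. Lemma 3.5 gives $h_{K_i}\ge\eta R_{K_0}$. $\square$

Let $T$ be the nonnegative matrix, indexed by the chords, with entries
$$T(e,c)=\theta(c,e)\big(|e|/|c|\big)^{1/2}=p(c,e)\big(|c|/|e|\big)^{3/2}.$$

**Lemma 3.7.** *Assume (M2). There are $n$ and $\delta_*>0$, depending only on $\Omega$ and $\varrho$, such that $\|T\|_2\lesssim1$ and $\|T^n\|_2\le1/2$ whenever $\delta\le\delta_*$.*

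*Proof.* The entries of $T$ are bounded, and so is the number of nonzero entries in each row and column. Thus $\|T\|_2\lesssim1$.

By (3.4), the numbers $p(c,e)/(1+C\delta)$ are transition probabilities of a random walk, possibly with missing mass. We stop the walk with that missing probability, and also when it reaches an edge that is not a chord.

Let $x$ be an endpoint of a chord $c$. On a circle of radius $r$, the lengths of the first side at $x$, of $c$, and of the second side at $x$ are $2r\sin a_1$, $2r\sin a_2$ and $2r\sin a_3$, where $0<a_1<a_2<a_3<\pi$. For a plate these formulas hold up to $O(\delta r)$, and the gaps between the angles are $\gtrsim1$. Hence one of the two sides has length at most $\gamma_0|c|$, for a fixed $\gamma_0<1$.

If that side is a chord, repeat the argument with the same vertex $x$. All edges at $x$ have comparable lengths, so we reach an edge that is not a chord after a bounded number $n_0$ of steps. From any start, the walk is therefore stopped within $n_0$ steps with probability $\gtrsim1$. For $\delta\le1/n$ it follows that
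$$\sum_ep^n(c,e)\lesssim\gamma^n ,$$
where $\gamma<1$ is fixed and $p$ is restricted to the chords.

Now let also $\delta\le\delta_n$. By Lemma 3.6, the entries
$$T^n(e,c)=p^n(c,e)\big(|c|/|e|\big)^{3/2}$$
are $\lesssim\gamma^n$. They vanish unless $|e|\approx|c|$ and $\operatorname{dist}(e,c)\lesssim n|c|$. By Lemma 2.2(b), each row and column of $T^n$ has $\lesssim n^3$ nonzero entries. Thus $\|T^n\|_2\le Cn^3\gamma^n$, with $C$ independent of $n$ and $\delta$. Choose first $n$ and then $\delta_*$. $\square$

### 3.3. Proof of Theorem 3.1

Fix $\delta\le\tau$ so small that the preceding lemmas apply. From here on, constants may also depend on $\tau$ and $j$. Every element with $\tau_K>\tau$ is thick.

*Step 1: differences controlled directly.* For two faces $F,\tilde F$ of a thick element $K$, Lemma 2.1 gives
$$h_K|v_F-v_{\tilde F}|^2\lesssim\|\nabla_wv\|_K^2 . \tag{3.6}$$
For a plate $Z$ of size $h$, define
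$$m_Z^+=\sum_{F\text{ upper}}\frac{|F'|}{|Z'|}\,v_F,\qquad m_Z^-=\sum_{F\text{ lower}}\frac{|F'|}{|Z'|}\,v_F .$$
Take $\mathbf q=\nu$ in (2.1) and sum over the elements of $Z$. The inner faces cancel, and we obtain $|Z'|(m_Z^+-m_Z^-)=(\nabla_wv,\nu)_Z$. Hence
$$h\,|m_Z^+-m_Z^-|^2\lesssim\|\nabla_wv\|_Z^2 . \tag{3.7}$$

*Step 2: differences across chords.* A chord $c$ lies in exactly two outer faces $F,\tilde F$ of its plate. Put $d_c=|v_F-v_{\tilde F}|$.

A side $e$ of $Z$ lies in one upper face $F^+$ and one lower face $F^-$. The dual graph of a triangulated convex polygon is a tree. Expand each difference $v_{F^+}-v_F$ along the upper tree, and average with the weights $|F'|/|Z'|$. The difference across an upper chord $c$ receives the total weight $\theta(c,e)$. Doing the same on the lower tree, we find
$$|v_{F^+}-v_{F^-}|\le|m_Z^+-m_Z^-|+\sum_{c\text{ chord of }Z}\theta(c,e)\,d_c . \tag{3.8}$$

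Now let $e$ be a chord. Go around $e$ from one of its two outer faces to the other, staying outside its plate. We cross thick elements, other plates, and possibly the exterior of $\Omega$. By Lemma 3.3(b), $e$ is a side of each plate crossed, so each of them is crossed once and (3.8) applies. The exterior contributes nothing, because $v_F=0$ on boundary faces. The triangle inequality gives
$$d_e\le r_e+\sum_c\theta(c,e)\,d_c ,$$
where $r_e$ collects the differences estimated in (3.6) and (3.7). In particular, $\sum_e|e|r_e^2\lesssim\|\nabla_wv\|^2$.

The vectors $z_e=|e|^{1/2}d_e$ and $y_e=|e|^{1/2}r_e$ satisfy $z\le y+Tz$ componentwise. Iteration gives $z\le\sum_{i<n}T^iy+T^nz$. By Lemma 3.7,
$$\sum_c|c|\,d_c^2\lesssim\|\nabla_wv\|^2 . \tag{3.9}$$

*Step 3: the operator $P$.* Call a face *regular* if it belongs to a thick element or is an outer face of a plate. Boundary faces are regular, and every vertex lies on a regular face. Let $o_x$ be the largest value of $|v_F-v_{\tilde F}|$ over regular faces containing $x$.

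Two such faces are connected by a bounded chain of elements containing $x$. The chain enters and leaves each plate through outer faces. The means on two outer faces of $Z$ differ by at most $|m_Z^+-m_Z^-|$ plus the sum of $d_c$ over the chords of $Z$. Thus (3.6), (3.7) and (3.9) imply
$$\sum_xh_xo_x^2\lesssim\|\nabla_wv\|^2 . \tag{3.10}$$

For each vertex $x$, fix a regular face $F\ni x$, taking a boundary face if $x\in\partial\Omega$. Set $Pv(x)=v_F$. If the edge $xy$ lies in a regular face, then $|Pv(x)-Pv(y)|\le o_x+o_y$. Every other edge joins two vertices of a plate. These are connected by a bounded number of sides, and sides lie in regular faces. So (3.10) bounds the first term of (3.2).

Finally, if $K$ is thick and $x$ is a vertex of $K$, Lemma 2.1 gives
$$\|v-Pv(x)\|_{*,K}^2\lesssim\|\nabla_wv\|_K^2+h_xo_x^2 .$$
Together with (3.10), this bounds the second term. $\square$

## 4. An auxiliary space multigrid preconditioner

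Assume (M1) and (M2), and fix a threshold $\tau>0$. From now on, a *sliver* is an element with $\tau_K\le\tau$, and a *cluster* is a maximal face-connected set of slivers. Let $m$ be an upper bound for the number of elements in a cluster. By Lemma 3.2 we may take $m=n_*$ if $\tau\le\tau_*$. In this section and the next, constants may also depend on $j$, $\beta/\alpha$, $\tau$ and $m$.

### 4.1. Smoother and prolongation

Partition the unknowns into blocks of three kinds:

1. all unknowns in the elements of one cluster and on their faces;
2. the interior unknowns of one remaining element;
3. the unknowns on one remaining interior face.

This gives a direct sum $V_h=\bigoplus_iV_i$ with $\dim V_i\lesssim1$. The smoother $R$ is the corresponding block Jacobi operator, that is, the inverse of the block diagonal of $A$.

For $w\in\mathcal V_h$, let $\Pi w\in V_h$ be constant on each block. The constant is the mean of $w$ over the vertices of the cluster, element or face, except that it is $0$ for a cluster with a face on $\partial\Omega$. For the lowest order method on a mesh without slivers, $R$ and $\Pi$ are the Jacobi smoother and the prolongation of [4].

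Given a symmetric positive definite matrix $\mathcal B$ on $\mathcal V_h$, define
$$\text{additive:}\qquad B=R+\Pi\mathcal B\Pi^t, \tag{4.1}$$
$$\text{multiplicative:}\qquad I-BA=(I-\omega RA)(I-\omega\Pi\mathcal B\Pi^tA)(I-\omega RA), \tag{4.2}$$
where $\omega>0$ is a damping factor. The plates and the operator $P$ appear only in the analysis.

We use the standard identity behind the auxiliary space method [17]. If the matrices $B_i$ are symmetric positive definite and the ranges of the maps $\Pi_i$ span the whole space, then
$$v^t\Big(\sum\Pi_iB_i\Pi_i^t\Big)^{-1}v=\min\Big\{\sum w_i^tB_i^{-1}w_i:\ \sum\Pi_iw_i=v\Big\}. \tag{4.3}$$

**Lemma 4.1.** *For all $w\in\mathcal V_h$,*
$$\|\Pi w\|_A^2\lesssim\sum_{K:\ \tau_K>\tau}\ \sum_{x\text{ vertex of }K}\|\Pi w-w(x)\|_{*,K}^2\lesssim\|w\|_{\mathcal A}^2 .$$

*Proof.* On a sliver, $\Pi w$ is a single constant and has no energy. On the other elements Lemma 2.1 applies. This gives the first inequality.

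Let $\tau_K>\tau$. Each of the five values of $\Pi w$ on $K$ is a convex combination of values of $w$ at vertices of $K$ or of an adjacent cluster. This includes the value $0$ assigned at the boundary. These vertices are joined to $x$ by a bounded number of edges of length $\approx h_K$. Summing over $K$ gives the second inequality. $\square$

**Lemma 4.2.** *Let $v\in V_h$, and write $v-\Pi Pv=\sum v_i$ with $v_i\in V_i$. Then*
$$\|Pv\|_{\mathcal A}^2+\sum_i\|v_i\|_A^2\lesssim\|v\|_A^2 .$$

*Proof.* On a sliver $K$, at most one $v_i$ is nonzero, and it differs from $v$ by a constant. Hence $\sum_i\|\nabla_wv_i\|_K^2=\|\nabla_wv\|_K^2$. On any other element, with a vertex $x$, Lemma 2.1 gives
$$\sum_i\|\nabla_wv_i\|_K^2\lesssim\|v-\Pi Pv\|_{*,K}^2\lesssim\|v-Pv(x)\|_{*,K}^2+\|\Pi Pv-Pv(x)\|_{*,K}^2 .$$
Sum over $K$, and apply Theorem 3.1 and Lemma 4.1. $\square$

### 4.2. A multilevel solver for the auxiliary problem

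Any uniform preconditioner for the graph Laplacian $\mathcal A$ can serve as $\mathcal B$. We give one of Bramble–Pasciak–Xu type [3]. The use of auxiliary Cartesian grids and octrees follows [17, 8].

Let $\varphi_\lambda$ run through those trilinear nodal basis functions of the grids $2^{-k}\mathbb Z^3$, $k\in\mathbb Z$, whose supports lie in $\overline\Omega$. Let $s_\lambda$ be the corresponding grid spacing. The classical multilevel norm equivalence [10, 13] states that
$$\Big\|\nabla\sum a_\lambda\varphi_\lambda\Big\|^2\lesssim\sum s_\lambda a_\lambda^2 , \tag{4.4}$$
and that every $u\in H_0^1(\Omega)$ has an expansion for which the reverse inequality holds.

We recall how the boundary is handled in the second statement. Extend $u$ by zero. Let $J_ku$ be the level $k$ combination whose coefficients are the means of $u$ over the supports. On a grid cell $Q$, the error $\|u-J_ku\|_Q$ is bounded by a multiple of the best affine approximation error on the concentric cube $5Q$. Near $\partial\Omega$ this holds because $u$ vanishes on a ball in $5Q$ of comparable size. The equivalence $H^1=B^1_{2,2}$ then gives $\sum_k4^k\|u-J_ku\|^2\lesssim\|\nabla u\|^2$. The required expansion is $u=\sum_k(J_k-J_{k-1})u$.

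Call $\varphi_\lambda$ *active* if its support meets an element with $h_K\le s_\lambda$. Let $\underline\varphi_\lambda\in\mathcal V_h$ be its vector of vertex values, and define
$$\mathcal B=\operatorname{diag}(h_x^{-1})+\sum_{\lambda\text{ active}}s_\lambda^{-1}\,\underline\varphi_\lambda\,\underline\varphi_\lambda^{\,t}. \tag{4.5}$$

**Lemma 4.3.** *The matrix (4.5) satisfies $w^t\mathcal B^{-1}w\approx\|w\|_{\mathcal A}^2$ and can be applied in $O(N)$ operations.*

*Proof.* Let $U_K$ be the $c_1h_K$-neighborhood of $K$, with $c_1$ small and fixed. By Lemma 2.2, these sets have bounded overlap, and the elements that meet $U_K$ have diameter $\approx h_K$. Applying that lemma along a short path in $\overline\Omega$ shows that these elements are joined to $K$ by a bounded number of edges. For each interior vertex $x$, let $D_x$ be the ball of radius $c_2h_x$ about $x$, with $c_2$ small compared with $c_0$ and $c_1$. These balls are disjoint and lie in $\Omega$.

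*Lower bound.* If the support of an active function meets $U_K$, then $s_\lambda\gtrsim h_K$ by Lemma 2.2(c). A combination $u_a$ of active functions is therefore piecewise trilinear in $U_K$ on a grid of spacing $\approx h_K$. The inverse inequality on that grid gives
$$\|\underline u_a\|_{\mathcal A}^2+\sum_xh_x^{-2}\|u_a-u_a(x)\|_{D_x}^2\lesssim\|\nabla u_a\|^2 . \tag{4.6}$$
Also $\|w\|_{\mathcal A}^2\lesssim\sum h_xw(x)^2$. With (4.3) and (4.4), we obtain $\|w\|_{\mathcal A}^2\lesssim w^t\mathcal B^{-1}w$.

*Upper bound.* Given $w$, let $w_K$ be its value at one vertex of $K$, and let $\chi_K=(c_1h_K-\operatorname{dist}(\cdot,K))_+$. For a small fixed $c_3$, put
$$u=\min\Big\{1,\frac{\operatorname{dist}(\cdot,\partial\Omega)}{c_3\mu}\Big\}\,\frac{\sum_Kw_K\chi_K}{\sum_K\chi_K}\in H_0^1(\Omega).$$
On $K$, the quantity $|u-w_K|+h_K|\nabla u|$ is bounded by a multiple of the sum of the absolute differences of $w$ over a bounded number of nearby edges. Where the first factor is less than $1$, we use here that $w$ vanishes at a nearby boundary vertex. Hence
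$$\|\nabla u\|^2+\sum_xh_x^{-2}\|u-w(x)\|_{D_x}^2\lesssim\|w\|_{\mathcal A}^2 . \tag{4.7}$$

Expand $u$ with $\sum s_\lambda a_\lambda^2\lesssim\|\nabla u\|^2$. Let $u_a$ be the active part, and let $u_k$ be the inactive part on level $k$. On $D_x$, the function $u_k$ vanishes unless $2^{-k}<h_x$. The Cauchy–Schwarz inequality gives
$$\sum_xh_x^{-2}\|u-u_a\|_{D_x}^2\lesssim\sum_k4^k\|u_k\|^2\lesssim\|\nabla u\|^2 .$$
Combining this with (4.4), (4.6) and (4.7), we get $\sum_xh_x|w(x)-u_a(x)|^2\lesssim\|w\|_{\mathcal A}^2$. Use the splitting $w=(w-\underline u_a)+\underline u_a$ in (4.3).

*Cost.* Mark a dyadic cube $Q$ of side $s\le\operatorname{diam}\Omega$ if $3Q$ meets an element with $h_K\le s$. The marked cubes form octrees, and they include all cells in the supports of active functions. If $Q$ is marked, then $|5Q\cap\Omega|\gtrsim s^3$, and all elements meeting $5Q$ have $h_K\lesssim s$. The number of marked cubes is therefore
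$$\lesssim\sum_{s\text{ dyadic}}s^{-3}\sum_{h_K\lesssim s}|K|\lesssim\sum_K|K|h_K^{-3}\le N .$$
To evaluate a combination of active functions, descend the trees. On each cube, store the trilinear sum of the contributions from its own and all coarser levels. Each vertex reads its value from the smallest marked cube containing it. This procedure and its transpose cost $O(N)$. $\square$

### 4.3. The main result

**Theorem 4.4.** *Assume (M1) and (M2), and let $\mathcal B$ be given by (4.5). The preconditioner (4.1), and the preconditioner (4.2) with a sufficiently small fixed $\omega$, are symmetric positive definite, cost $O(N)$ operations per application, and satisfy*
$$\kappa(BA)\lesssim1 .$$
*The constants and the choice of $\omega$ depend only on $\Omega$, $\varrho$, $j$, $\beta/\alpha$, $\tau$ and $m$. For $\tau=\tau_*$ they depend only on $\Omega$, $\varrho$, $j$ and $\beta/\alpha$.*

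*Proof.* Each element involves at most five blocks. If $v=\sum v_i+\Pi w$, Lemmas 4.1 and 4.3 therefore give
$$\|v\|_A^2\le10\sum\|v_i\|_A^2+2\|\Pi w\|_A^2\lesssim\sum\|v_i\|_A^2+w^t\mathcal B^{-1}w .$$
Lemmas 4.2 and 4.3 provide a splitting for which the reverse inequality holds. By (4.3), the additive preconditioner satisfies $v^tB^{-1}v\approx\|v\|_A^2$.

For (4.2), put $T_1=\omega RA$ and $T_0=\omega\Pi\mathcal B\Pi^tA$. By the additive result, we can choose $\omega\approx1$ so that both have spectrum in $[0,1]$. Then
$$a_h(BAv,v)=a_h\big((2T_1-T_1^2)v,v\big)+a_h\big(T_0(I-T_1)v,(I-T_1)v\big)\le\|v\|_A^2 .$$
Moreover,
$$a_h(T_0v,v)\le2a_h\big(T_0(I-T_1)v,(I-T_1)v\big)+2a_h(T_1v,v).$$
Hence $3a_h(BAv,v)\ge a_h((T_0+T_1)v,v)\gtrsim\|v\|_A^2$.

The matrices $A$, $R$ and $\Pi$ have $O(N)$ nonzero entries. The cost bound now follows from Lemma 4.3. $\square$

**Remark 4.5.** An implementation need not know $\tau_*$. Any threshold can be used, and the resulting $m$ can be read off the mesh.

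**Remark 4.6.** Besides positive definiteness of $A$, the proof uses three properties of the nonnegative element energies. They vanish on constants. They satisfy the equivalence of Lemma 2.1 on elements of thickness bounded below. On all elements they dominate a fixed multiple of $h_K^{-3}|\int_{\partial K}v_b\mathbf n|^2$, which gives (3.7). Theorem 4.4 holds for every hybrid scheme with these properties.

## 5. The reduced system and its multigrid preconditioner

Eliminating $u_0$ from (2.2), element by element, gives the reduced system of [4]. Its matrix is the Schur complement $A_r$, characterized by
$$v_b^tA_rv_b=\min_{v_0}\|\{v_0,v_b\}\|_A^2 . \tag{5.1}$$
Let $R_r$ be the block Jacobi operator of $A_r$ for the face parts of the blocks in Section 4.1. Let $\Pi_rw$ be the face part of $\Pi w$.

**Theorem 5.1.** *Under (M1) and (M2), all conclusions of Theorem 4.4 hold with $A,R,\Pi$ replaced by $A_r,R_r,\Pi_r$.*

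*Proof.* The form (5.1) is a sum of nonnegative element forms, each involving at most four blocks. Also $\|\Pi_rw\|_{A_r}\le\|\Pi w\|_A$. For $B_r=R_r+\Pi_r\mathcal B\Pi_r^t$ this gives $\|v_b\|_{A_r}^2\lesssim v_b^tB_r^{-1}v_b$, as before.

Conversely, let $v$ attain the minimum in (5.1), and split it as in Lemma 4.2. The face parts satisfy $v_b=\sum(v_i)_b+\Pi_rPv$, and
$$\|Pv\|_{\mathcal A}^2+\sum\|(v_i)_b\|_{A_r}^2\le\|Pv\|_{\mathcal A}^2+\sum\|v_i\|_A^2\lesssim\|v\|_A^2=\|v_b\|_{A_r}^2 .$$
The rest of the proof of Theorem 4.4 is unchanged. $\square$

**Remark 5.2.** Let $j=l=0$, and let $\mathbb A$ be piecewise constant. The mean of $\nabla_wv$ on $K$ is the gradient of the affine function with face means $v_F$. The remaining part of $\nabla_wv$ has mean zero and can be removed by the choice of $v_0$. Hence $A_r$ is the Crouzeix–Raviart stiffness matrix, and Theorem 5.1 applies to that element.

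## 6. An example

We show that neither the point smoother nor the conforming auxiliary problem of [4] can be kept. Let $\Omega=(0,1)^3$, $\mathbb A=I$ and $j=l=0$. For $h=1/n$ and $0<\varepsilon\le1/8$, take the points
$$x_{abk}=h\big(a,\ b,\ k+(-1)^{a+b}\varepsilon_k\big),\qquad0\le a,b,k\le n,$$
where $\varepsilon_0=\varepsilon_n=0$ and $\varepsilon_k=\varepsilon$ otherwise. Let $\mathcal T_{h,\varepsilon}$ be any Delaunay triangulation of these points. Identify $\mathcal V_h$ with the conforming piecewise linear space. Let $A_c$ be its stiffness matrix, and let $Q_h:\mathcal V_h\to V_h$ take element and face means.

**Proposition 6.1.** *The meshes $\mathcal T_{h,\varepsilon}$ are quasi-uniform and satisfy $R_K\le\frac87\ell_K$. Let $B_c=R+Q_hA_c^{-1}Q_h^t$, and let $h$ be sufficiently small.*

(a) *If $R$ is the point Jacobi smoother, then $\kappa(B_cA)\to\infty$ as $\varepsilon\to0$.*

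(b) *If $R$ is the block smoother of Section 4.1, with a sufficiently small fixed $\tau$, then $\liminf_{\varepsilon\to0}\kappa(B_cA)\gtrsim h^{-2}$.*

*Proof.* We first show that every circumcenter $c=(c^1,c^2,c^3)$ lies in $\overline\Omega$. The vertices of the element are points of the set nearest to $c$.

If $c^3<0$, take a vertex $x_{abk}$ of the element with $k\ge1$. Then $x_{ab0}$ is closer, a contradiction. If $c^1<0$, take a vertex with $a\ge1$. For $a\ge2$, the point $x_{a-2,b,k}$ is closer. For $a=1$, passing to $x_{0bk}$ decreases the squared distance by at least $h^2-4\varepsilon_kh|c^3-kh|$. This number is positive. Indeed, for $0<k<n$ we have $|c^3-kh|\le h$, since otherwise a vertical neighbor would be closer. The other sides of the cube are treated in the same way.

It follows that $R_K\le(\sqrt3/2+\varepsilon)h\le h$, while $\ell_K\ge7h/8$. This proves the first assertion.

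For $0<k<n$, the four corners of each perturbed horizontal square lie on a sphere centered at the center of the square. All other points are strictly outside this sphere. The four corners therefore span an element $K$ of the mesh, with $|K|=\frac23\varepsilon h^3$. The midpoints of its two diagonals are vertically separated by $2\varepsilon h$. For a piecewise linear $w$ this gives
$$\|\nabla w\|_K^2\gtrsim\frac h\varepsilon\,\big|w_{abk}-w_{a+1,b,k}-w_{a,b+1,k}+w_{a+1,b+1,k}\big|^2 .$$
Summing these mixed differences from the boundary, we obtain
$$\max|w|^2\le C_h\,\varepsilon\,\|\nabla w\|^2\qquad\text{for all }w\in\mathcal V_h, \tag{6.1}$$
with $C_h$ independent of $\varepsilon$.

Fix a small $\tau\le\tau_*$. Let $v=\Pi w_*$, where $w_*(x)=\operatorname{dist}(x,\partial\Omega)$ at the vertices. Then $\|v\|_A\lesssim1$ by Lemma 4.1. For small $h$, we have $v\ge1/8$ on all elements and faces that meet $[\frac14,\frac34]^3$. Since $\lambda_{\max}(B_cA)\ge\lambda_{\max}(RA)\ge1$, identity (4.3) gives
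$$\kappa(B_cA)\gtrsim\min_{w\in\mathcal V_h}\Big\{\|\nabla w\|^2+(v-Q_hw)^tR^{-1}(v-Q_hw)\Big\}.$$

If $\max|w|>1/16$, the first term is at least $(256C_h\varepsilon)^{-1}$ by (6.1). Otherwise $v-Q_hw\ge1/16$ on the central elements and faces, and we estimate the second term.

In case (a), take a face $F$ of one of the flat elements $K$ near the center. By (2.1), its basis function has energy at least $|F|^2/|K|\gtrsim h/\varepsilon$. So the second term is $\gtrsim h/\varepsilon$, and (a) follows.

In case (b), the slivers have total volume $\lesssim\tau$. For small $\tau$, the central elements that are not slivers thus have total volume $\gtrsim1$. The interior unknown of each of them is a block, whose basis function has energy $\approx h^{-2}|K|$. So the second term is $\gtrsim h^{-2}$, and (b) follows. $\square$

On these same meshes, the preconditioners of Theorems 4.4 and 5.1 have condition numbers bounded independently of $h$ and $\varepsilon$. We do not know whether Theorem 3.1 holds for graded meshes that satisfy (M1) but are not Delaunay. Condition (M2) enters only through Lemma 3.6.

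## References

[1] H. Avron, D. Chen, G. Shklarski and S. Toledo, *Combinatorial preconditioners for scalar elliptic finite-element problems*, SIAM J. Matrix Anal. Appl., 31 (2009), pp. 694–720.

[2] E. G. Boman, B. Hendrickson and S. Vavasis, *Solving elliptic finite element systems in near-linear time with support preconditioners*, SIAM J. Numer. Anal., 46 (2008), pp. 3264–3284.

[3] J. H. Bramble, J. E. Pasciak and J. Xu, *Parallel multilevel preconditioners*, Math. Comp., 55 (1990), pp. 1–22.

[4] L. Chen, J. Wang, Y. Wang and X. Ye, *An auxiliary space multigrid preconditioner for the weak Galerkin method*, arXiv:1410.1012.

[5] S.-W. Cheng, T. K. Dey, H. Edelsbrunner, M. A. Facello and S.-H. Teng, *Sliver exudation*, J. ACM, 47 (2000), pp. 883–904.

[6] B. Cockburn, O. Dubois, J. Gopalakrishnan and S. Tan, *Multigrid for an HDG method*, IMA J. Numer. Anal., 34 (2014), pp. 1386–1425.

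[7] M. Duprez, V. Lleras and A. Lozinski, *Finite element method with local damage on the mesh*, arXiv:1808.06350.

[8] L. Grasedyck, L. Wang and J. Xu, *A nearly optimal multigrid method for general unstructured grids*, Numer. Math., 134 (2016), pp. 637–666.

[9] L. Kamenski, W. Huang and H. Xu, *Conditioning of finite element equations with arbitrary anisotropic meshes*, arXiv:1201.3651.

[10] R. Kornhuber and H. Yserentant, *Multilevel methods for elliptic problems on domains not resolved by the coarse grid*, Contemp. Math., 180 (1994), pp. 49–60.

[11] B. Li and X. Xie, *BPX preconditioner for nonstandard finite element methods for diffusion problems*, SIAM J. Numer. Anal., 54 (2016), pp. 1147–1168.

[12] G. L. Miller, D. Talmor, S.-H. Teng and N. Walkington, *A Delaunay based numerical method for three dimensions: generation, formulation, and partition*, in Proc. 27th ACM Symposium on Theory of Computing, 1995, pp. 683–692.

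[13] P. Oswald, *Multilevel Finite Element Approximation: Theory and Applications*, Teubner, Stuttgart, 1994.

[14] A. Quiriny, J. Lambrechts, N. Moës, V. Kučera and J.-F. Remacle, *Taming slivers: a robust TFEM framework for reliable computations on degenerate tetrahedral meshes*, arXiv:2606.14301.

[15] J. R. Shewchuk, *Tetrahedral mesh generation by Delaunay refinement*, in Proc. 14th ACM Symposium on Computational Geometry, 1998, pp. 86–95.

[16] J. Wang and X. Ye, *A weak Galerkin finite element method for second-order elliptic problems*, J. Comput. Appl. Math., 241 (2013), pp. 103–115.

[17] J. Xu, *The auxiliary space method and optimal multigrid preconditioning techniques for unstructured grids*, Computing, 56 (1996), pp. 215–235.
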